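# First-Order Logic of Knowledge and Countably Additive Probability: Under the Consistency Condition, Strong Axiomatizability Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order logic of knowledge and probability of Tomović, Ognjanović and Doder over measurable models with countably additive probabilities and constant domains of arbitrary size. Suppose that agents assign probability only to states they consider possible (the consistency condition). We prove that no sound system in the original language with countably many rule instances is then strongly complete. We give a sound infinitary system with auxiliary state variables, which is strongly complete if a Sierpiński set exists, and in particular under the continuum hypothesis. It is also consistent with ZFC that no effective system, in any auxiliary language, is sound and strongly complete. Among all combinations of the Fagin–Halpern conditions and the usual frame conditions, ZFC proves our system complete exactly for those containing neither consistency nor uniformity.

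## 1. Introduction

Agents who coordinate under uncertainty reason both about what others know and about what others find likely. Fagin and Halpern [4] gave the standard propositional logic for such reasoning. They also singled out four conditions on the agents' probability spaces. The most basic is the *consistency condition* CON: an agent's probability lives on the states she considers possible. It is built into Aumann's knowledge–belief systems [2].

Tomović, Ognjanović and Doder [16] introduced a first-order version, $PCK^{fo}$, with infinitely many agents and probabilistic common knowledge. Wolter's theorem [17] excludes a finitary axiomatization, so they proposed infinitary rules, and they treated CON by one further axiom. Their probabilities are only finitely additive. Those of [2, 4] are countably additive, and one of the rules of [16] already needs more than finite additivity (Section 2.3). This raises the question whether infinitary rules can axiomatize first-order reasoning about knowledge and countably additive probability.

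We show that, in the presence of CON, ZFC does not decide this question. Let $\Gamma$ be any combination of the four Fagin–Halpern conditions and the five usual frame conditions. Call $\Gamma$ *linked* if it contains CON or the uniformity condition UNIF. We define an infinitary system $Ax_\Gamma$ with auxiliary state variables. For measurable, countably additive models with constant domains of arbitrary size, we prove the following.

1. $Ax_\Gamma$ is sound. If $\Gamma$ is not linked, it is strongly complete (Theorems 3.2 and 5.5).
2. If a Sierpiński set exists, $Ax_\Gamma$ is strongly complete for every $\Gamma$ (Theorem 6.1).
3. If $\Gamma$ is linked, no sound system in the original language with countably many rule instances is strongly complete (Theorem 6.4). This is a theorem of ZFC, and it covers every system of the form used in [16].
4. If $\Gamma$ is linked, the validity of an explicit sentence is independent of ZFC. Even weak completeness of $Ax_\Gamma$ implies that some set of $\aleph_1$ reals is not null (Theorem 6.8).
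5. For $\Gamma=\{\mathrm{CON}\}$, it is independent of ZFC whether *any* effective system is sound and strongly complete (Theorem 6.9). Effective systems may have infinite proofs and any auxiliary syntax (Definition 2.5).

All independence statements assume that ZFC is consistent.

In the *propositional case*, strong completeness for countably additive semantics is well understood; see Goldblatt [5], Meier [14], Kozen, Mardare and Panangaden [11], and Ikodinović, Ognjanović, Perović and Rašković [7]. Zhou [18] treats knowledge–belief systems. From [11] we take the idea that countably many continuity rules make almost every ultrafilter respect the infinitary rules.

In the *first-order case*, Keisler's probability logic [10] omits the classical quantifiers. Abadi and Halpern [1] obtain very high complexity for discrete measures, in a language that quantifies over the real field. Our language has only rational thresholds and no equality. Kuyper and Terwijn [13] use Martin's axiom to determine the Löwenheim number of a different, non-modal probability logic.

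Our infinitary rule extends the nested rules of [16]. State labels are standard in modal proof theory [15], and inner measure is used for nonmeasurable events in [4]. The chain of length $\omega_1$ follows Keisler [9], and Lemma 5.2 follows the pattern of Choquet's capacitability argument. Lemma 6.3 uses the Sierpiński–Kuratowski characterization of the alephs [12].

Section 2 gives syntax and semantics. Section 3 presents $Ax_\Gamma$ and proves soundness, and Section 4 collects its basic properties. Section 5 develops the model construction and treats unlinked $\Gamma$. Section 6 contains the main results. Section 7 lists what remains open.

## 2. Syntax and semantics

### 2.1. Syntax

Let $\mathcal A$ be a nonempty countable set of agents. Let $\mathcal G$ be a countable family of nonempty groups $G\subseteq\mathcal A$, each with a fixed enumeration $i_0,i_1,\dots$, repetitions allowed. In statements about effectiveness, these data are assumed computable. The letters $q,r$ denote rationals in $[0,1]$.

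The signature has countably infinitely many relation and function symbols of each arity, and no equality. *Modal formulas*, the formulas of $PCK^{fo}$, are built from atomic formulas by
$$\neg,\quad\wedge,\quad\forall x,\quad K_i,\quad P_{i,\ge r},\quad E_G,\quad C_G,\quad E^r_G,\quad C^r_G .$$
The other connectives and the operators $P_{i,\le r}$, $P_{i,>r}$, $P_{i,=r}$ are the usual abbreviations. A *theory* is a set of modal sentences.

Put $(F^r_G)^0\varphi=\top$ and $(F^r_G)^{m+1}\varphi=E^r_G(\varphi\wedge(F^r_G)^m\varphi)$. Each *group formula* $\tau$ has *components* $\tau_m$, $m\in\mathbb N$:

| $\tau$ | $E_G\varphi$ | $E^r_G\varphi$ | $C_G\varphi$ | $C^r_G\varphi$ |
|---|---|---|---|---|
| $\tau_m$ | $K_{i_m}\varphi$ | $K_{i_m}P_{i_m,\ge r}\varphi$ | $(E_G)^{m+1}\varphi$ | $(F^r_G)^m\varphi$ |

Formal proofs will use a second sort, with *state variables* $u,v,w$. We may add new constants of either sort, and a state constant may replace any free state variable.

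**Definition 2.1 (Labelled formula).** Labelled formulas are given by
$$\theta::=\ u{:}\varphi\ \mid\ u\mathsf K_iv\ \mid\ u\mathsf S_iv\ \mid\ \neg\theta\ \mid\ \theta\wedge\theta\ \mid\ \forall z\,\theta\ \mid\ \mathsf P^u_{i,\ge r}v\,\theta ,$$
where $\varphi$ is a modal formula and $z$ is a variable of either sort. In the last clause, $v$ is bound in $\theta$ and $u$ is free. We identify formulas that differ only in the names of bound variables.

**Definition 2.2 (Context).** Contexts are given by
$$\Phi::=\ [\;]\ \mid\ \theta\to\Phi\ \mid\ \theta\wedge\Phi\ \mid\ \forall z\,\Phi\ \mid\ \mathsf P^u_{i,\ge r}v\,\Phi .$$
The formula $\Phi[\theta]$ results from filling the hole with $\theta$. Variables of $\theta$ may become bound.

### 2.2. Semantics

**Definition 2.3 (Model).** A *model* is a tuple $M=(S,D,I,\mathcal K,\mathcal P)$ where:

- $S$ is a nonempty set of states and $D$ is a nonempty domain;
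- $I(s)$ interprets the signature on $D$, and function symbols have the same interpretation at all states;
- each $\mathcal K_i$ is a binary relation on $S$;
- $\mathcal P(i,s)=(S_{i,s},\chi_{i,s},\mu_{i,s})$ is a finitely additive probability space with $S_{i,s}\subseteq S$.

The first-order truth clauses are the usual ones. The formula $K_i\varphi$ holds at $s$ iff $\varphi$ holds throughout $\mathcal K_i(s)$. A group formula holds iff all its components hold. The formula $P_{i,\ge r}\varphi$ holds at $s$ iff the *truth set* $\{t\in S_{i,s}:t\models\varphi\}$ has inner measure at least $r$. A formula is *true at* $s$ if it holds there under every valuation.

A model is *measurable* if all truth sets, under all valuations, belong to the corresponding $\chi_{i,s}$. A *$\sigma$-model* is a measurable model in which every $\chi_{i,s}$ is a $\sigma$-algebra and every $\mu_{i,s}$ is countably additive.

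In labelled formulas, state variables range over $S$. The atoms mean $u\models\varphi$, $v\in\mathcal K_i(u)$ and $v\in S_{i,u}$. The formula $\mathsf P^u_{i,\ge r}v\,\theta$ says that $\{v\in S_{i,u}:\theta\}$ has inner $\mu_{i,u}$-measure at least $r$. These sets are *not* required to be measurable, so the auxiliary syntax does not restrict the class of models.

Throughout, $\Gamma$ is a subset of the following nine conditions, each imposed on all agents and states:

- the *frame conditions*: $\mathcal K_i$ is serial, reflexive, symmetric, transitive, or Euclidean;
- CON: $S_{i,s}\subseteq\mathcal K_i(s)$;
- UNIF: $t\in S_{i,s}$ implies $\mathcal P(i,t)=\mathcal P(i,s)$;
- SDP: $t\in\mathcal K_i(s)$ implies $\mathcal P(i,t)=\mathcal P(i,s)$;
- OBJ: $\mathcal P(i,s)=\mathcal P(j,s)$.

A theory is *$\Gamma$-satisfiable* if it holds at a state of a $\sigma$-model satisfying $\Gamma$. We define $\Gamma$-validity and $T\models_\Gamma\varphi$ accordingly.

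### 2.3. Axiomatization issues

Rules nested under probability operators need some continuity of the measure.

**Example 2.4.** Let $S=\mathbb N$, $G=\{i\}$, $\mathcal K_i(0)=\emptyset$ and $\mathcal K_i(n+1)=\{n\}$. Let the atom $\varphi$ fail only at $0$. At every state, use the two-valued measure of a nonprincipal ultrafilter. Then $(E_G)^m\varphi$ fails only at $m$, while $C_G\varphi$ fails at every $n\ge1$. So all sentences $P_{i,\ge1}(E_G)^m\varphi$ are true and $P_{i,\ge1}C_G\varphi$ is false.

Thus the rule RC, as stated in the arXiv version of [16], does not preserve truth in finitely additive models. We use none of the theorems of [16].

Our negative results concern two kinds of systems.

**Definition 2.5.**

(a) A *countable modal system* is a countable set of rule instances $(\Delta,\psi)$, where $\Delta\cup\{\psi\}$ is a set of modal formulas. Axioms have $\Delta=\emptyset$. The system is *sound* for $\Gamma$ if each instance preserves truth at each state of each $\sigma$-model satisfying $\Gamma$. It is *strongly complete* if it derives $\bot$ from every theory that is not $\Gamma$-satisfiable.

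(b) A proof system, with any auxiliary syntax, is *effective* if the set of theories it refutes is $\Sigma^1_2$ without parameters. It is *sound and strongly complete* for $\Gamma$ if it refutes exactly the theories that are not $\Gamma$-satisfiable.

The systems of [16] have the form (a): rules restricted to theorems are handled by taking all theorems as axioms. Part (b) includes every system whose proofs are countable well-founded trees with arithmetically checkable steps, even if it has continuum many rule instances.

Let $\lambda$ be the fair-coin measure on $2^{\mathbb N}$, and let $\mathrm{non}(\mathcal N)$ be the least size of a non-null set. A *Sierpiński set* is an uncountable subset of $2^{\mathbb N}$ that meets every null set in a countable set. We use the following standard facts [3, 8].

- The continuum hypothesis (CH) can always be forced, and it yields a Sierpiński set.
- Over a model of GCH, adding $\kappa$ Cohen reals, for regular uncountable $\kappa$, preserves cardinals and gives $\mathrm{non}(\mathcal N)=\kappa$.
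- The measure algebra of $(2^{\mathbb N})^{\omega_1}$ preserves cardinals. Its generic reals are distinct and form a set of outer measure one.
- (Shoenfield) $\Sigma^1_2$ statements about ground-model reals are unchanged by forcing.

## 3. The axiomatization $Ax_\Gamma$

In the schemata below, a bound variable $v$ is distinct from $u$.

**I. First-order axioms and rules, for both sorts**

All tautologies, modus ponens and generalization.

$\forall z\,\theta\to\theta[t/z]$, for a term $t$ of the sort of $z$.

$\forall z(\eta\to\theta)\to(\eta\to\forall z\,\theta)$, for $z$ not free in $\eta$.

**II. Axioms for labels**

L1. $u{:}\neg\varphi\leftrightarrow\neg\,u{:}\varphi$, $\quad u{:}(\varphi\wedge\psi)\leftrightarrow(u{:}\varphi\wedge u{:}\psi)$, $\quad u{:}\forall x\varphi\leftrightarrow\forall x\,u{:}\varphi$.

L2. $u{:}K_i\varphi\leftrightarrow\forall v(u\mathsf K_iv\to v{:}\varphi)$.

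L3. $u{:}P_{i,\ge r}\varphi\leftrightarrow\mathsf P^u_{i,\ge r}v\,(v{:}\varphi)$.

L4. $u{:}\tau\to u{:}\tau_m$, for group formulas $\tau$.

**III. Axioms for probability**

P1. $\mathsf P^u_{i,\ge0}v\,\theta$, $\quad\mathsf P^u_{i,\ge1}v\,\top$, $\quad\neg\mathsf P^u_{i,\ge r}v\,\bot$ for $r>0$.

P2. $\forall v(u\mathsf S_iv\wedge\theta\to\eta)\to(\mathsf P^u_{i,\ge r}v\,\theta\to\mathsf P^u_{i,\ge q}v\,\eta)$, for $q\le r$.

P3. $u{:}\big(P_{i,\ge r}(\varphi\wedge\psi)\wedge P_{i,\ge q}(\varphi\wedge\neg\psi)\to P_{i,\ge r+q}\varphi\big)$, with consequent $\bot$ if $r+q>1$.

P4. $u{:}\big(\neg P_{i,\ge r}(\varphi\wedge\psi)\wedge\neg P_{i,\ge q}(\varphi\wedge\neg\psi)\to\neg P_{i,\ge r+q}\varphi\big)$, for $r+q\le1$.

The additivity axioms P3 and P4 follow [2]. They apply to modal formulas only.

**IV. Axioms for the conditions in $\Gamma$**

Each frame condition contributes its first-order definition in terms of $\mathsf K_i$, and CON contributes $u\mathsf S_iv\to u\mathsf K_iv$. Let $\mathrm{Eq}(i,u;j,v)$ consist of $u\mathsf S_iw\leftrightarrow v\mathsf S_jw$ and all formulas $u{:}P_{i,\ge r}\varphi\leftrightarrow v{:}P_{j,\ge r}\varphi$. Then:

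- UNIF contributes $u\mathsf S_iv\to\eta$ for all $\eta\in\mathrm{Eq}(i,u;i,v)$;
- SDP contributes $u\mathsf K_iv\to\eta$ for all $\eta\in\mathrm{Eq}(i,u;i,v)$;
- OBJ contributes $\mathrm{Eq}(i,u;j,u)$.

**V. The limit rule**

$$\text{RL.}\qquad\frac{\{\Phi[\eta_n]\mid n\in\mathbb N\}}{\Phi[\eta]}$$

Here $\Phi$ is any context, and either

- $\eta_n=\bigwedge_{m\le n}u{:}\tau_m$ and $\eta=u{:}\tau$ for a group formula $\tau$, or
- $\eta_n=\mathsf P^u_{i,\ge rn/(n+1)}v\,\theta$ and $\eta=\mathsf P^u_{i,\ge r}v\,\theta$.

We write instances of RL as $(\delta_n)/\delta$. Over countably many constants there are countably many instances. The free variables and new constants of each $\delta_n$ occur in $\delta$. Placing an instance inside a context gives another instance. An instance is *sentential* if $\delta$ is a sentence.

**Definition 3.1.** A formula is *derivable* from a set of labelled sentences if it belongs to the closure of that set and the axioms under the rules. The set is *consistent* if $\bot$ is not derivable, and *finitarily consistent* if $\bot$ is not derivable without RL.

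Fix a state constant $o$, and for a theory $T$ put $o{:}T=\{o{:}\psi\mid\psi\in T\}$. We write $T\vdash_\Gamma\varphi$ if $o{:}\varphi$ is derivable from $o{:}T$. We call $T$ consistent if $o{:}T$ is.

**Theorem 3.2 (Soundness).** If $T\vdash_\Gamma\varphi$, then $T\models_\Gamma\varphi$.

*Proof.* Groups I–IV are immediate from the semantics; P3 and P4 use measurability. For RL, we show by induction on $\Phi$ that, under every valuation, $\delta_{n+1}$ implies $\delta_n$, and $\delta$ holds iff all $\delta_n$ hold.

Only the step for $\mathsf P$ needs an argument. Let $Z_0\supseteq Z_1\supseteq\cdots$ be arbitrary subsets of a countably additive probability space, each of inner measure at least $r$. Choose measurable $Y_n\subseteq Z_n$ of measure at least $r$. Then $\limsup_nY_n$ has measure at least $r$ and is contained in $\bigcap_nZ_n$. The other implications follow from monotonicity. ∎

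## 4. Some theorems about $Ax_\Gamma$

**Theorem 4.1 (Deduction theorem).** Let $\Delta\cup\{\eta\}$ be a set of labelled sentences. If $\theta$ is derivable from $\Delta\cup\{\eta\}$, then $\eta\to\theta$ is derivable from $\Delta$.

*Proof.* We use induction on the derivation. The first-order cases are standard. For RL, replace the context $\Phi$ by $\eta\to\Phi$. ∎

Hence $Ax_\Gamma$ is strongly complete as soon as every consistent theory is $\Gamma$-satisfiable.

**Proposition 4.2.** The relation $T\vdash_\Gamma\varphi$ is unchanged by forcing, and $Ax_\Gamma$ is effective.

*Proof.* The relation says that $o{:}\varphi$ belongs to every set that contains $o{:}T$ and the axioms and is closed under the countably many rule instances. This is $\Pi^1_1$ in $T$ and the data of Section 2.1. ∎

**Definition 4.3.** Let $C$ be a set of new constants. A *closed theory over $C$* is a maximal finitarily consistent set $V$ of labelled sentences over $C$ that is closed under the sentential instances of RL. It is *saturated* if every $\exists z\,\theta\in V$ has a witness $\theta[c/z]\in V$ with $c\in C$.

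For a maximal finitarily consistent set, closure under $(\delta_n)/\delta$ means that it contains $\delta_n\to\delta$ for some $n$. Each instance involves finitely many new constants. Therefore the union of a chain of closed theories is closed, and likewise for saturated theories.

Fix a closed theory $V$, an agent $i$ and a state constant $s$. For $\theta$ with at most $v$ free, put
$$m(\theta)=\sup\{r\mid\mathsf P^s_{i,\ge r}v\,\theta\in V\}.$$

**Lemma 4.4.**

1. $\mathsf P^s_{i,\ge r}v\,\theta\in V$ iff $m(\theta)\ge r$.
2. $m(\top)=1$ and $m(\bot)=0$. If $\forall v(s\mathsf S_iv\wedge\theta\to\eta)\in V$, then $m(\theta)\le m(\eta)$.
3. $m(v{:}\varphi)=m(v{:}(\varphi\wedge\psi))+m(v{:}(\varphi\wedge\neg\psi))$ for modal sentences $\varphi,\psi$.
4. Let $m(\neg\theta)<r$, and let $(\delta_n)/\delta$ be an instance of RL with at most $v$ free. Then $m(\neg(\theta\wedge(\delta_n\to\delta)))<r$ for some $n$.

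*Proof.* Part (1) follows from P1, P2 and the second form of RL. Part (2) follows from P1 and P2.

For (3), call the three numbers $c,a,b$, in order. By L3 and P3, $c\ge r+q$ for all $r\le a$ and $q\le b$, so $c\ge a+b$. If $c>a+b$, choose $r>a$ and $q>b$ with $r+q\le c$. This contradicts P4.

If (4) fails, then by (1) and (2),
$$\mathsf P^s_{i,\ge r}v\,\big(\theta\to(\neg\delta\wedge\delta_n)\big)\in V\quad\text{for all }n.$$
By RL, $\mathsf P^s_{i,\ge r}v\,(\theta\to(\neg\delta\wedge\delta))\in V$. So $m(\neg\theta)\ge r$, a contradiction. ∎

For countable $C_0\subseteq C$, a *type* over $C_0$ is a maximal propositionally consistent set of modal sentences over $C_0$. The types form a compact metrizable space $\Omega(C_0)$, whose clopen sets are the sets $[\varphi]=\{p\mid\varphi\in p\}$.

By L1 and Lemma 4.4, $[\varphi]\mapsto m(v{:}\varphi)$ is a well-defined finitely additive probability. By compactness it extends uniquely to a Borel probability measure $\nu^V_{i,s}$ on $\Omega(C_0)$. For fixed $C_0$, this measure does not change when $V$ is extended.

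## 5. Completeness

A model must have enough states to carry the measures $\nu^V_{i,s}$. We first show that almost every type can be realized by a new state. We then turn saturated theories into models.

### 5.1. Lindenbaum's theorem

In this subsection all sets of constants are countable.

**Theorem 5.1 (Lindenbaum's theorem).**

(a) Every consistent set of labelled sentences over $C$ extends to a closed theory over $C$.

(b) Let $C'$ be disjoint from $C$ and contain infinitely many constants of each sort. Every closed theory $V$ over $C$ extends to a saturated theory over $C\cup C'$.

*Proof.* (a) Let $\Delta$ be consistent and $(\delta_n)/\delta$ sentential. Then $\Delta\cup\{\delta_n\to\delta\}$ is consistent for some $n$. Otherwise, by Theorem 4.1, $\Delta$ derives $\neg\delta$ and every $\delta_n$, and hence also $\delta$. Treat all sentential instances in turn. The union is finitarily consistent, and any maximal finitarily consistent extension of it is closed.

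(b) Call a sentence $\theta(\bar c)$, where $\bar c$ lists its constants from $C'$, *possible* if $\exists\bar z\,\theta(\bar z)\in V$. Let $\theta$ be possible. Then $\theta\wedge(\exists z\,\eta\to\eta[c/z])$ is possible for every sentence $\exists z\,\eta$ and unused $c\in C'$ of the right sort.

For each sentential instance, $\theta\wedge(\delta_n\to\delta)$ is also possible for some $n$. Otherwise, after replacing the constants from $C'$ by fresh variables, $V$ contains $\forall\bar z(\theta\to(\neg\delta\wedge\delta_n))$ for all $n$. By RL it then contains $\forall\bar z\,\neg\theta$, a contradiction.

Starting with $\top$, meet all these requirements in turn. The resulting sentences are finitarily consistent with $V$, and any maximal finitarily consistent extension is saturated. ∎

Given $i$ and $s$, we say that a state constant $t$ *realizes* a type $p$ in a closed theory if that theory contains $s\mathsf S_it$ and $t{:}\varphi$ for all $\varphi\in p$.

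**Lemma 5.2 (Extension lemma).** Fix $C_0\subseteq C$, an agent $i$, and state constants $s\in C$ and $t\notin C$. There is a Borel function $e$, with Borel domain, that has the following property. For every closed theory $V$ over $C$ and $\nu^V_{i,s}$-almost every $p\in\Omega(C_0)$, the value $e(V,p)$ is defined. Whenever defined, it is a closed theory over $C\cup\{t\}$ that extends $V$ and in which $t$ realizes $p$.

*Proof.* Write $\nu=\nu^V_{i,s}$. Enumerate as $(\delta^k_n)/\delta^k$, $k\in\mathbb N$, the instances over $C$ with at most $v$ free. Fix $j\ge1$ and put
$$\theta_0=s\mathsf S_iv,\qquad\theta_{k+1}=\theta_k\wedge(\delta^k_{n_k}\to\delta^k),$$
where $n_k$ is least with $m(\neg\theta_{k+1})<2^{-j}$. Such $n_k$ exist by Lemma 4.4(4), since $m(\neg\theta_0)=0$.

Let $\Psi_j$ be the set of modal sentences $\varphi$ over $C_0$ such that $\forall v(\theta_k\to v{:}\varphi)\in V$ for some $k$. It is closed under conjunction. For such $\varphi$ and $k$,
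$$\nu([\neg\varphi])=m(v{:}\neg\varphi)\le m(\neg\theta_k)<2^{-j}.$$
Hence $\nu(\{p\mid\Psi_j\subseteq p\})\ge1-2^{-j}$, and almost every $p$ includes some $\Psi_j$.

Suppose $\Psi_j\subseteq p$. Then
$$V\cup\{\theta_k[t/v]\mid k\in\mathbb N\}\cup\{t{:}\varphi\mid\varphi\in p\}$$
is finitarily consistent. Otherwise, since $t$ is new, $\forall v(\theta_k\to v{:}\neg\varphi)\in V$ for some $k$ and some $\varphi\in p$. This would give $\neg\varphi\in\Psi_j\subseteq p$.

Every maximal finitarily consistent extension of this set is closed, because every sentential instance over $C\cup\{t\}$ comes from an enumerated instance by substituting $t$ for $v$.

To define $e(V,p)$, take the least $j$ with $\Psi_j\subseteq p$. Run through a fixed enumeration of the sentences, adding each one that preserves finitary consistency. A sentence $\eta(t)$ is finitarily consistent with $V$ iff $\exists v\,\eta(v)\in V$. So every step is Borel in $(V,p)$. ∎

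**Corollary 5.3.** With $V$ and $\nu$ as above, for $\nu^{\mathbb N}$-almost every sequence $(p_n)$ there is a saturated extension of $V$ in which every $p_n$ is realized.

*Proof.* Use new constants $t_0,t_1,\dots$ and the corresponding functions $e_n$. Put $V_0=V$ and $V_{n+1}=e_n(V_n,p_n)$. Then $V_n$ is a partial Borel function of $(p_0,\dots,p_{n-1})$. Whenever it is defined, $V_{n+1}$ is defined for $\nu$-almost every $p_n$. By Fubini's theorem, almost surely all $V_n$ are defined. Apply Theorem 5.1(b) to their union. ∎

### 5.2. Canonical models

**Lemma 5.4 (Truth lemma).** Let $M$ be a model whose domain consists of the closed object terms over some set of new constants, each term denoting itself. Assign to each state $s$ a set $\Sigma_s$ of modal sentences over these constants. Assume:

(i) membership in the sets $\Sigma_s$ obeys the truth clauses for atoms, $\neg$, $\wedge$, $\forall$, $K_i$ and group formulas;

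(ii) $\{t\in S_{i,s}\mid\varphi\in\Sigma_t\}$ is measurable, and has measure at least $r$ iff $P_{i,\ge r}\varphi\in\Sigma_s$.

Then $s\models\varphi$ iff $\varphi\in\Sigma_s$, and $M$ is measurable.

*Proof.* Assign to a sentence three numbers: the nesting depth of the operators $C_G,C^r_G$, the nesting depth of the operators $E_G,E^r_G$, and the number of logical symbols. Each truth clause refers only to sentences with lexicographically smaller triples. The equivalence follows by induction, and measurability then follows from (ii). ∎

A saturated theory $V$ has a *canonical frame*. Its states are the state constants, and its domain is the set of closed object terms. The atom $R(\bar d)$ holds at $s$ iff $s{:}R(\bar d)\in V$, and $t\in\mathcal K_i(s)$ iff $s\mathsf K_it\in V$.

The sets $\Sigma_s=\{\varphi\mid s{:}\varphi\in V\}$ satisfy (i), by L1, L2, L4, RL and saturation. The frame conditions in $\Gamma$ hold by group IV. It remains to supply the probability spaces.

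### 5.3. Completeness theorem

**Theorem 5.5.** If $\Gamma$ contains neither CON nor UNIF, then $Ax_\Gamma$ is strongly complete.

*Proof.* Let $T$ be consistent. We build a tree of height $\omega$ whose nodes $a$ carry saturated theories $V_a$ over countable sets $C_a$. The theory at the root contains $o{:}T$.

For each measure $\nu$ on $\Omega(C_a)$ of the form $\nu^{V_a}_{i,s}$, choose one such pair $(i,s)$. Let $B_\nu$ be a conull Borel set of types to which Lemma 5.2 applies. The node $a$ gets a child $b=(a,\nu,p,\xi)$ for each $p\in B_\nu$ and $\xi\in[0,1]$. Let $V_b\supseteq V_a$ be saturated, with a constant $t_b$ realizing $p$. We choose the sets $C_b\setminus C_a$ pairwise disjoint over the whole tree.

Let $D$ be the set of closed object terms over all these constants. Fix an object constant $c_0$ of the root. Let $\varphi^a$ result from $\varphi$ by replacing every new constant outside $C_a$ with $c_0$.

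The states are the pairs $(a,s)$, where $s\in C_a$ is a state constant. The relations $\mathcal K_i$ are those of the disjoint union of the canonical frames. Put
$$\Sigma_{(a,s)}=\{\varphi\mid s{:}\varphi^a\in V_a\},$$
and interpret atoms accordingly. The replacement commutes with substitution and maps $D$ onto the closed terms over $C_a$. So (i) holds, as do the frame conditions.

Let $\nu=\nu^{V_a}_{i,s}$. The space $\mathcal P(i,(a,s))$ consists of the states $(b,t_b)$ with $b=(a,\nu,p,\xi)$. We identify it with $B_\nu\times[0,1]$, with its Borel sets and the product of $\nu$ with Lebesgue measure. It depends only on $a$ and $\nu$, so group IV gives OBJ and SDP when they belong to $\Gamma$.

A sentence $\varphi$ contains finitely many constants. Hence $\varphi^b=\varphi^a$ for all but finitely many children $b$ of $a$. The set in (ii) therefore differs from $([\varphi^a]\cap B_\nu)\times[0,1]$ by finitely many points, and has measure $\nu([\varphi^a])$. By L3 and Lemma 4.4(1), condition (ii) holds. By Lemma 5.4, $T$ holds at the state $o$ of the root. ∎

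## 6. Adding the consistency or uniformity condition

The previous construction lets each node ignore most of the domain. With CON or UNIF this is no longer possible, since one state can impose information about all elements at once on almost all states of its probability space.

### 6.1. Completeness from a Sierpiński set

**Theorem 6.1 (Strong completeness theorem).** If a Sierpiński set exists, then $Ax_\Gamma$ is strongly complete for every $\Gamma$. Every consistent theory then has a $\sigma$-model satisfying $\Gamma$ with at most $\aleph_1$ states and elements.

*Proof.* Let $X$ be a Sierpiński set and let $T$ be consistent. We build an increasing chain of saturated theories $V_\beta$ over countable sets $C_\beta$, for $\beta<\omega_1$. We start with $V_0\supseteq o{:}T$ and take unions at limits.

A *task* is a triple $(\alpha,i,s)$, where $s\in C_\alpha$ is a state constant. It determines the measure $\nu=\nu^{V_\alpha}_{i,s}$ on $\Omega(C_\alpha)$. Fix for each task a Borel map $h:2^{\mathbb N}\to\Omega(C_\alpha)^{\mathbb N}$ that carries $\lambda$ to $\nu^{\mathbb N}$. This is possible because every Borel probability measure on a compact metrizable space is a Borel image of $\lambda$.

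By the usual bookkeeping, we treat each task at uncountably many stages $\beta\ge\alpha$. At such a stage, Corollary 5.3, with $C_0=C_\alpha$, applies to $V_\beta$ and the sequence $h(f)$ for almost every $f$. It thus applies for all but countably many $f\in X$. Choose such an $f_\beta\in X$, not used before. Let $V_{\beta+1}$ realize all terms of $h(f_\beta)$.

Take the canonical frame of $V=\bigcup_\beta V_\beta$. For fixed $i$ and $s$, put
$$S_{i,s}=\{t\mid s\mathsf S_it\in V\},\qquad|\varphi|=\{t\in S_{i,s}\mid t{:}\varphi\in V\},\qquad\mu_{i,s}(|\varphi|)=m(v{:}\varphi).$$
If $|\varphi|\subseteq|\psi|$, saturation gives $\forall v(s\mathsf S_iv\wedge v{:}\varphi\to v{:}\psi)\in V$. By Lemma 4.4, $\mu_{i,s}$ is therefore a well-defined finitely additive probability on the algebra of the sets $|\varphi|$. In particular, $S_{i,s}\ne\emptyset$.

We show that it is countably additive. Let $|\varphi_0|\supseteq|\varphi_1|\supseteq\cdots$ all have measure at least $\varepsilon>0$. Choose $\alpha$ such that $C_\alpha$ contains $s$ and the new constants of all $\varphi_n$, and consider the task $(\alpha,i,s)$.

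The set $F=\bigcap_n[\varphi_0\wedge\dots\wedge\varphi_n]$ has $\nu(F)\ge\varepsilon$. So the set of $f$ for which no term of $h(f)$ lies in $F$ is null, and contains only countably many points of $X$. Uncountably many points of $X$ were used for this task. Hence some $p\in F$ is realized, and the state realizing it lies in $\bigcap_n|\varphi_n|$. This proves countable additivity.

Extend $\mu_{i,s}$ to the generated $\sigma$-algebra by Carathéodory's theorem. Condition (ii) holds by L3 and Lemma 4.4(1). By Lemma 5.4, we have a $\sigma$-model in which $T$ holds at $o$.

Each space is determined by its underlying set and the values $\mu_{i,s}(|\varphi|)$. So the axioms of group IV give all conditions in $\Gamma$. ∎

**Corollary 6.2.** In ZFC, $T\vdash_\Gamma\varphi$ iff $T\models_\Gamma\varphi$ holds in every forcing extension.

*Proof.* Use Proposition 4.2 and Theorem 3.2 from left to right. For the converse, force CH and use Theorem 6.1 and Proposition 4.2. ∎

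### 6.2. Counting states

From now on $\Gamma$ is linked. We fix one agent and drop its index. All variables are object variables, and displayed formulas stand for their universal closures.

Let $N,H,A$ be unary relation symbols and let $Z$ be nullary. We read $N(y)$ as "$y$ names the present state". Define $\psi_j(y,x)$ by
$$\psi_1=(N(y)\leftrightarrow N(x)),\qquad\psi_2=(N(y)\to H(x)),\qquad\psi_3=(N(y)\to\neg H(x)).$$
If $\mathrm{CON}\in\Gamma$, let $\Box\psi_j$ be $K\psi_j$. Otherwise let it be $P_{\ge1}Q_j(y,x)$, with a separate relation symbol $Q_j$. Write $y\approx x$ for $\Box\psi_1$.

The finite theory *Base* says that $\approx$ is an equivalence relation and that $P_{\ge1}\exists y\,N(y)$. If $\mathrm{CON}\notin\Gamma$, it also contains $P_{\ge1}\forall y\forall x(\Box\psi_j\to\psi_j)$ for $j=1,2,3$.

Suppose Base holds at a state $s$ of a $\sigma$-model satisfying $\Gamma$. Then there is a set $S'\subseteq S_s$ of measure one with the following property.

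> $(*)$ Every state in $S'$ has a name. Whenever $\Box\psi_j(d,d')$ holds at $s$, the formula $\psi_j(d,d')$ holds throughout $S'$.

Under CON this follows from $S_s\subseteq\mathcal K(s)$. Otherwise UNIF holds, so $\Box\psi_j$ has the same extension at $s$ and at all states of $S_s$, and the additional sentences of Base apply.

For a unary symbol $U$, let $\|U\|$ be the number of $\approx$-classes that meet $U$ at $s$. We bound this number by three groups of sentences.

$\mathrm{Ct}(U,R)$ consists of
$$U(y)\to\exists x\,(P_{>0}H(x)\wedge R(x,y)),$$
$$R(x,y)\wedge R(x',y')\wedge P_{>0}(H(x)\wedge H(x'))\to y\approx y'.$$

$\mathrm{Su}(U,U',R)$ consists of
$$U(y)\wedge U(z)\to\exists x\,\big(U'(x)\wedge(R(z,x,y)\vee R(y,x,z))\big),$$
$$R(z,x,y)\wedge R(z,x',y')\wedge x\approx x'\to y\approx y'.$$

$\mathrm{Un}(U,(U^n)_n,L)$ consists of
$$U(y)\to\exists x\,(P_{>0}H(x)\wedge L(x,y)),$$
$$P_{\ge2^{-n}}H(x)\wedge L(x,y)\to U^n(y)\qquad(n\in\mathbb N).$$

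**Lemma 6.3.** At a state satisfying Base:

1. $\mathrm{Ct}(U,R)$ implies $\|U\|\le\aleph_0$.
2. $\mathrm{Su}(U,U',R)$ and $\|U'\|\le\aleph_\beta$ imply $\|U\|\le\aleph_{\beta+1}$.
3. $\mathrm{Un}(U,(U^n)_n,L)$ implies $U\subseteq\bigcup_nU^n$.

*Proof.* Let $Y\subseteq U$ consist of pairwise inequivalent elements.

(1) Choose a witness $x$ for each $y\in Y$. The events $H(x)$ have positive measure and pairwise null intersections. So $Y$ is countable.

(2) For $z\in Y$, let $F(z)$ be the set of $y\in Y$ with $R(z,x,y)$ for some $x\in U'$. Then $|F(z)|\le\aleph_\beta$, and $y\in F(z)$ or $z\in F(y)$ for all $y,z\in Y$. Suppose $|Y|>\aleph_{\beta+1}$. Choose $Y_0\subseteq Y$ of size $\aleph_{\beta+1}$ and $z\in Y\setminus\bigcup_{y\in Y_0}F(y)$. Then $Y_0\subseteq F(z)$, a contradiction.

(3) Every positive probability is at least $2^{-n}$ for some $n$. ∎

To satisfy these sentences in a *measurable* model, we must keep the symbols $U,R,L$ from defining new events. We call these symbols, with any indices, *hidden*. We call $N,H,A,Z$ *visible*.

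Suppose we are given:

- a domain $D$ and a probability space $W$;
- an interpretation of the visible symbols at each point of $W$;
- one interpretation $J$ of the hidden symbols;
- a group $\Pi$ of permutations of $D$.

The associated *flat model* has states $W\sqcup\Pi$. On $W$ the hidden symbols are empty. At $\pi\in\Pi$ the visible symbols are empty, and the hidden ones are interpreted by the image of $J$ under $\pi$. Every $\mathcal K_i$ is universal, and every $\mathcal P(i,s)$ is $W$. The symbol $Q_j$ is interpreted everywhere as the extension of $K\psi_j$, and unused relation symbols are empty.

A flat model satisfies all nine conditions, and the two readings of $\Box$ agree in it.

### 6.3. Countable modal systems are incomplete

**Theorem 6.4.** If $\Gamma$ contains CON or UNIF, no countable modal system is sound and strongly complete for $\Gamma$.

*Proof.* Let $Y=\bigsqcup_nY_n$, with each $Y_n$ countably infinite, and let $D=W=\mathbb N\sqcup Y$. For sets $B\subseteq W$ whose trace on $Y$ is finite or cofinite, put
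$$\mu(B)=\sum_{n\in B\cap\mathbb N}2^{-n-2}+\begin{cases}0&\text{if }B\cap Y\text{ is finite},\\ 1/2&\text{otherwise.}\end{cases}$$
Let $N(d)$ and $H(d)$ hold at $t\in W$ iff $d=t$. Let $Z$ hold exactly on $Y$, let $A$ be empty, and let all functions have constant value $0$.

For $a\subseteq\mathbb N$, define $J$ by
$$U=D,\qquad U^n=\mathbb N\cup Y_0\cup\dots\cup Y_n,\qquad L=\{(n,d)\mid d\in U^n\}.$$
Let $R_n$ be the graph of a fixed bijection $\mathbb N\to U^n$ if $n\in a$, and empty otherwise. Let $\Pi$ consist of the finitely supported permutations of $Y$. This gives a finitely additive flat model $M_a$.

Each $\pi\in\Pi$ induces an automorphism of $M_a$, sending the state $\pi'$ to $\pi\pi'$. So a truth set contains all or none of the points of $Y$ that are not parameters. Thus $M_a$ is measurable.

Let $\mathrm{Th}_a$ be the set of modal formulas true at the state $\mathrm{id}\in\Pi$, and let $T^a$ be the set of sentences in it. A formula mentions finitely many $R_n$, so its membership in $\mathrm{Th}_a$ depends on finitely many bits of $a$. We claim that
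$$T^a\text{ is }\Gamma\text{-satisfiable}\iff a\text{ is finite.}$$

Let $a$ be finite. Choose $k$ above all its members, enlarge $Y_k$ to an uncountable set, and build $M'$ by the same recipe. As before, $M'$ is measurable. Satisfaction in $M_a$ and $M'$ is unchanged by forcing, since the measure of a truth set is given by the displayed formula. After forcing the enlarged $Y_k$ to be countable, the two models are isomorphic by a map preserving $\mathrm{id}$. So $T^a$ holds in $M'$ at $\mathrm{id}$.

Now extend the measure of $M'$ to the sets whose trace on the enlarged $Y$ is countable or cocountable, making countable subsets of $Y$ null. This measure is countably additive, and no truth value changes. So $T^a$ is $\Gamma$-satisfiable.

Let $a$ be infinite. The theory $T^a$ includes Base, $\mathrm{Un}(U,(U^n)_n,L)$, $\mathrm{Ct}(U^n,R_n)$ for $n\in a$, and
$$U(y),\qquad U^n(y)\to U^{n+1}(y),\qquad P_{>0}Z,\qquad P_{\le0}(Z\wedge N(y)).$$
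In a $\sigma$-model satisfying $\Gamma$, Lemma 6.3 leaves only countably many $\approx$-classes. By $(*)$, the part of $S'$ where $Z$ holds is covered by countably many null events $Z\wedge N(d)$, one for each class. This contradicts $P_{>0}Z$, and the claim follows.

Suppose that a countable modal system is sound and strongly complete. If $T^a$ holds at a state, the formulas true there are exactly those of $\mathrm{Th}_a$. So if $T^a$ is $\Gamma$-satisfiable, $\mathrm{Th}_a$ is closed under all rule instances. Conversely, if $\mathrm{Th}_a$ is closed under them, then $T^a$ does not derive $\bot$ and is $\Gamma$-satisfiable.

Closure under one instance is an open condition on $a\in2^{\mathbb N}$: some premise is absent or the conclusion is present. Hence the finite sets form a countable dense $G_\delta$ subset of $2^{\mathbb N}$. This contradicts the Baire category theorem. ∎

### 6.4. Independence

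Take a constant $c$ and unary function symbols $g_0,g_1$. For $1\le\alpha<\omega_1$, the theory $T_\alpha$ consists of Base and the following sentences.

(T1) $P_{\ge1}H(c)$ and
$$P_{\ge1}\Big(\big(H(g_0x)\leftrightarrow(H(x)\wedge\neg A(x))\big)\wedge\big(H(g_1x)\leftrightarrow(H(x)\wedge A(x))\big)\Big).$$

(T2) $P_{=1/2}A(x)\wedge P_{=1/2}(A(x)\leftrightarrow H(x))$.

(T3) $\Box\psi_2(y,x)\vee\Box\psi_3(y,x)$.

(T4) $\mathrm{Ct}(U_0,R_0)$, and $\mathrm{Su}(U_{\beta+1},U_\beta,R_{\beta+1})$ for $\beta<\alpha$.

(T5) $\mathrm{Un}(U_\beta,(U_{\beta_n})_n,L_\beta)$ for each limit $\beta\le\alpha$, where $(\beta_n)$ is a fixed increasing sequence cofinal in $\beta$.

(T6) $U_\alpha(y)$.

Note that $T_1$ is finite.

**Lemma 6.5.** If $\Gamma$ is linked and $T_\alpha$ is $\Gamma$-satisfiable, then $\mathrm{non}(\mathcal N)\le\aleph_\alpha$.

*Proof.* By Lemma 6.3 and induction, $\|U_\beta\|\le\aleph_\beta$ for $\beta\le\alpha$. So there are at most $\aleph_\alpha$ classes.

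For a binary string $\rho$, let $\underline\rho$ be the term obtained from $c$ by applying $g_0,g_1$ along $\rho$. Write $A,H$ for the events $A(\underline\rho),H(\underline\rho)$. By (T2),
$$\mu(A\cap H)+\mu(A^c\cap H^c)=\tfrac12=\mu(A^c\cap H)+\mu(A^c\cap H^c).$$
So $A$ halves $H$. By (T1), the event $H(\underline\rho)$ has measure $2^{-|\rho|}$.

Remove from $S'$ the countably many null sets on which (T1) fails for the terms $\underline\rho$. Each $t\in S'$ then determines $f_t\in2^{\mathbb N}$ such that $H(\underline\rho)$ holds at $t$ iff $\rho\subset f_t$. The map $t\mapsto f_t$ is measurable and has distribution $\lambda$. Its range therefore has outer measure one.

If $t,t'\in S'$ have equivalent names, they have a common name by $(*)$. Then $f_t=f_{t'}$ by (T3) and $(*)$. So the range has size at most $\aleph_\alpha$. ∎

For the converse direction we use the following data. Let $\kappa\le\aleph_\alpha$ be an uncountable cardinal, and let $\vec f=(f_\xi)_{\xi<\kappa}$ enumerate a set of outer measure one without repetitions.

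- $W=\kappa$, where $\{\xi\mid f_\xi\in B\}$ has measure $\lambda(B)$ for Borel $B$. This is a countably additive probability, and points are measurable and null.
- $D=\kappa\times2^{<\mathbb N}$, $c=(0,\emptyset)$ and $g_j(\xi,\rho)=(\xi,\rho j)$. Other functions have constant value $c$.
- At $\zeta\in W$, $N(\xi,\rho)$ holds iff $\xi=\zeta$; $H(\xi,\rho)$ holds iff $\rho\subset f_\zeta$; $A(\xi,\rho)$ holds iff $f_\zeta(|\rho|)=1$; and $Z$ is false.

The interpretation $J$ does not depend on $\vec f$:

- $U_\beta=\{(\xi,\rho)\in D\mid\xi<\omega_\beta\}$.
- $R_0$ relates each $(\xi,0^n1)$ to each $(n,\rho)$.
- For $\zeta<\min(\kappa,\omega_{\beta+1})$, fix a surjection $h_{\beta,\zeta}:\min(\kappa,\omega_\beta)\to\zeta+1$. The relation $R_{\beta+1}$ consists of the triples whose first coordinates have the form $(\zeta,\xi,h_{\beta,\zeta}(\xi))$.
- $L_\beta((\xi,\rho),d)$ holds iff $d\in U_{\beta_{|\rho|}}$.

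Consider a state that carries $J$ and has probability space $W$. Suppose it accesses all of $W$, and otherwise only states where $N$ is empty. There $\approx$ is equality of first coordinates, and every sentence of $T_\alpha$ holds directly from the definitions. What must be checked is measurability of the model.

**Lemma 6.6.** For $\Gamma=\{\mathrm{CON}\}$, the theory $T_\alpha$ is $\Gamma$-satisfiable iff $\mathrm{non}(\mathcal N)\le\aleph_\alpha$.

*Proof.* One direction is Lemma 6.5. For the other, let $\kappa=\mathrm{non}(\mathcal N)\le\aleph_\alpha$. Close a non-null set of size $\kappa$ under finite changes. By the zero–one law the result has outer measure one, so the data above exist.

Take the states $W\cup\{s\}$. The state $s$ carries $J$, and every agent there accesses $W$ and has probability space $W$. At each $\zeta\in W$, every agent accesses only $\zeta$ and has the one-point space $\{\zeta\}$. All unspecified relations are empty. Then CON holds, and $T_\alpha$ holds at $s$.

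On $W$, every modal formula is equivalent to a first-order formula: replace subformulas headed by an operator with threshold $0$ by $\top$, and delete the remaining modal operators.

Fix such a formula with parameters. Let $F$ consist of $0$ and the first coordinates of the parameters. For $\zeta\notin F$, the copies $\{\xi\}\times2^{<\mathbb N}$ with $\xi\notin F\cup\{\zeta\}$ are freely permuted by automorphisms of the first-order structure at $\zeta$. Keeping only countably infinitely many of these copies gives an elementary substructure.

Up to isomorphism over the parameters, this substructure has a fixed countable universe and depends continuously on $f_\zeta$ alone. So truth at $\zeta\notin F$ is a Borel condition on $f_\zeta$, and the model is measurable. ∎

**Lemma 6.7.** For every linked $\Gamma$, the theory $T_1$ is consistent in $Ax_\Gamma$.

*Proof.* By Corollary 6.2, it suffices to satisfy $T_1$ in a forcing extension. Choose $J$ in the ground model, with $\kappa=\omega_1$. Let $\Pi$ consist of the finitely supported permutations of $\omega_1$ that fix $0$, acting on first coordinates. Force with the measure algebra of $(2^{\mathbb N})^{\omega_1}$, and let $\vec f$ be the generic sequence. In the flat model $M(\vec f)$, the theory $T_1$ holds at $\mathrm{id}$. We show that this model is measurable.

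For $\pi\in\Pi$, define $\pi\vec f$ by $(\pi\vec f)_{\pi\xi}=f_\xi$. This sequence is also generic and gives the same extension. Moreover, $\pi$ induces an isomorphism $M(\vec f)\to M(\pi\vec f)$, sending the state $\zeta$ to $\pi\zeta$ and the state $\pi'$ to $\pi\pi'$.

Fix a formula $\varphi(\bar d)$. Let $F$ consist of $0$ and the first coordinates of $\bar d$. For $\zeta\notin F$, let $B_\zeta\subseteq(2^{\mathbb N})^{\omega_1}$ represent the Boolean value of "$\varphi(\bar d)$ holds at $\zeta$". By the preceding paragraph,
$$\pi B_\zeta=B_{\pi\zeta}\quad\text{modulo null sets, whenever }\pi\text{ fixes }F\text{ pointwise.}$$

The set $B_\zeta$ can be chosen to depend on countably many coordinates. It is almost invariant under finite permutations of the coordinates outside $F\cup\{\zeta\}$. The Hewitt–Savage law [6] says that an event of an i.i.d. sequence that is invariant under finite permutations has probability $0$ or $1$. Apply it to the sections of $B_\zeta$ over $F\cup\{\zeta\}$. We obtain a Borel set $B$ such that, modulo a null set,
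$$B_\zeta=\{\vec f\mid(\vec f{\restriction}F,f_\zeta)\in B\}.$$
Transpositions show that the same $B$ works for every $\zeta\notin F$.

Hence, in the extension, the truth set of $\varphi(\bar d)$ agrees outside $F$ with $\{\zeta\mid(\vec f{\restriction}F,f_\zeta)\in B\}$. It is therefore measurable. ∎

**Theorem 6.8 (Independence theorem).** Let $\Gamma$ contain CON or UNIF, and let $\varphi_*=\neg\bigwedge T_1$.

1. If a Sierpiński set exists, $\varphi_*$ is not $\Gamma$-valid.
2. If $\mathrm{non}(\mathcal N)>\aleph_1$, then $\varphi_*$ is $\Gamma$-valid but not derivable in $Ax_\Gamma$.
3. If ZFC is consistent, it decides neither the $\Gamma$-validity of $\varphi_*$ nor the weak or strong completeness of $Ax_\Gamma$. Moreover, no effective system can be proved in ZFC to be sound and strongly complete for $\Gamma$.

*Proof.* Part (1) follows from Lemma 6.7 and Theorem 6.1. Part (2) follows from Lemmas 6.5 and 6.7.

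For (3), compare a model of GCH with its extension by $\aleph_2$ Cohen reals. Part (1) and Theorem 6.1 apply in the first, and part (2) applies in the second. By Shoenfield's theorem, an effective system refutes $T_1$ in both models or in neither. So it fails to be sound and strongly complete in one of them. ∎

Together with Theorem 5.5, this shows that ZFC, if consistent, proves $Ax_\Gamma$ complete exactly when $\Gamma$ is not linked. For the consistency condition alone, there is a single model of set theory in which all effective systems fail.

**Theorem 6.9.** Let $\Gamma=\{\mathrm{CON}\}$. If ZFC is consistent, the statement "some effective system is sound and strongly complete for $\Gamma$" is independent of ZFC.

*Proof.* Under CH, $Ax_\Gamma$ is such a system, by Theorems 3.2 and 6.1 and Proposition 4.2.

For the other direction, work in a model of GCH and fix the theories $T_\alpha$ there. Each parameter-free $\Sigma^1_2$ formula $\Psi$ determines the set
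$$O_\Psi=\{\alpha\mid1\le\alpha<\omega_1,\ \Psi(T_\alpha)\}.$$
There are countably many such sets. Choose $\gamma<\omega_1$ such that none of them equals $\{\alpha<\omega_1\mid\alpha>\gamma+1\}$, and add $\aleph_{\gamma+1}$ Cohen reals.

By Shoenfield's theorem, the sets $O_\Psi$ do not change. In the extension, $\mathrm{non}(\mathcal N)=\aleph_{\gamma+1}$. By Lemma 6.6, $T_\alpha$ is unsatisfiable there iff $\alpha>\gamma+1$. So no parameter-free $\Sigma^1_2$ formula defines the set of unsatisfiable theories. ∎

## 7. Conclusion

For countably additive probabilities and arbitrary domains, consistency and uniformity change the axiomatization problem for $PCK^{fo}$. Without them, ZFC proves $Ax_\Gamma$ strongly complete. With either of them, countably many rule instances in the modal language never suffice, and the set of valid sentences depends on set theory. In every case, $Ax_\Gamma$ derives exactly the consequences that hold in all forcing extensions.

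Three questions remain open.

1. For linked $\Gamma$, completeness of $Ax_\Gamma$ follows from the existence of a Sierpiński set and implies $\mathrm{non}(\mathcal N)=\aleph_1$. We have not found an exact combinatorial equivalent.
2. Theorem 6.9 is proved for $\Gamma=\{\mathrm{CON}\}$. We do not know whether it holds when the relations $\mathcal K_i$ are equivalences.
3. Theorem 6.9 concerns strong completeness. We do not know whether the set of valid single sentences can consistently fail to be $\Pi^1_1$.
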